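# A Short Proof of the Expected Decoding Rounds Identity by Conditioning on the Output Last

Claude

*Autonomous unpublished manuscript*

## Abstract

Speculative decoding produces text in rounds, each costing one pass of a large target model. Zhao and Cai (2026) proved that, for any drafter, the expected number of rounds equals their Expected Decoding Rounds (EDR) objective, a sum of local rejection costs weighted by state occupancies. Their proof first derives the Markov dynamics of the decoder conditioned on its entire output, and then averages over the next token. We show that this derivation becomes unnecessary when the two averages are taken in the opposite order. The identity then follows from the one-step verification rule and two conditional expectations. A short coupling gives the recursion that computes the occupancies. We also reprove the two companion theorems. In particular, a target with two possible outputs replaces the renewal argument for the suboptimality of block-local training, and raises the guaranteed ratio from $1+1/(3B+9)$ to $6/5$ for every block size $B\ge3$.

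## 1 Introduction

An autoregressive (AR) language model needs one forward pass per token. Speculative decoding (Leviathan et al., 2023; Chen et al., 2023) saves passes by letting a cheap *drafter* guess a block of tokens, which the *target* model checks all at once. Each check is a *round*.

For parallel and semi-AR drafters, the guess at a position depends on where the current round began, and hence on earlier rejections. The main theorem of Zhao and Cai (2026, Theorem 1) accounts for this dependence exactly. It expresses the expected number of rounds as an objective that can be evaluated on samples from the target.

**Challenges in the existing proof: conditioning on the future.** The original argument begins by fixing the entire output. Every verification step is then conditioned on tokens that have not yet been generated, so the dynamics must be derived again. This takes a backward induction for the law of the remaining output, a Bayes computation for the transitions, and a second Bayes computation showing that occupancies ignore the future. A formula for the conditional round count follows, and only then is the next token averaged out. It is natural to ask:

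> *Does the EDR identity require the conditioned dynamics at all?*

**Our contributions.** It does not. In the ordinary, unconditioned run, the local rejection cost is already the probability that a nonterminal token ends its round. The expected number of rounds is therefore one plus the expected cost along the states actually visited. If we condition on the output *after* this step, the occupancy weights appear by their definition. The paper contains the following.

- **A short proof of the main theorem.** It starts from the verification rule and assumes no earlier result on speculative decoding.
- **A coupling for the occupancies.** Sampling the output first and the verdicts afterwards makes the forward recursion hold by construction.
- **Short proofs of the companion theorems.** The gradient formula is the derivative of a matrix inverse, and the separation from block-local training needs only two output sequences.

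## 2 Preliminaries

We work in the model of Zhao and Cai (2026). Let $\mathcal V$ be a finite set of ordinary tokens, let $\mathrm{EOS}\notin\mathcal V$ be the terminal token, and write $[z]_+=\max\{z,0\}$.

**Target distribution.** The target $p$ draws $x_t\sim p_t(\cdot\mid x_{<t})$ until it draws EOS. A complete output is $x=(x_1,\dots,x_L,\mathrm{EOS})$, where $L$ is bounded under $p$. We consider only outputs with $p(x)>0$.

**Draft distribution.** A drafter $q$ with block size $B$ is any family of distributions $q_{n,t}(\cdot\mid x_{<t})$ on $\mathcal V\cup\{\mathrm{EOS}\}$, for $n<t\le n+B$. The first $n$ entries of $x_{<t}$ are the tokens committed before the round, and the others are the earlier drafts of the round. This includes AR, parallel, and semi-AR drafters. We set
$$q_{n,t}\equiv0\qquad\text{for }t>n+B.$$

**Speculative decoding.** A round that begins with $n$ committed tokens draws drafts from $q_{n,n+1},\dots,q_{n,n+B}$ and examines them in order.

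- A draft $v$ at position $t$ is accepted and committed with probability $\min\{1,p_t(v)/q_{n,t}(v)\}$.
- At the first rejection, the round commits a *correction token*, drawn with probabilities proportional to $[p_t-q_{n,t}]_+$, and ends.
- After $B$ acceptances, the round commits a *bonus token*, drawn from $p_{n+B+1}$, and ends.

The run halts as soon as it commits EOS. We denote its output by $X$.

**Decoding rounds.** Let $J_t=0$ if $X_t$ is an accepted draft, and $J_t=1$ if it is a correction or bonus token. Let $N_t$ be the number of tokens committed before the round that commits $X_t$. Thus
$$
N_1=0,\qquad N_{t+1}=\begin{cases}N_t,&J_t=0,\\ t,&J_t=1,\end{cases}\qquad 1\le t\le L.\tag{1}
$$
A further round opens exactly after an ordinary token with $J_t=1$, so the number of rounds is
$$
\mathcal T^q=1+\sum_{t=1}^{L}J_t.\tag{2}
$$
Write $\tau^q(x)=\mathbb E[\mathcal T^q\mid X=x]$. The mean accepted length is $\mathsf{MAL}(q)=\mathbb E[L+1]/\mathbb E[\mathcal T^q]$.

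## 3 Main Results

The main theorem is stated in Section 3.1, and its companions in Sections 3.2 and 3.3. Theorem numbers agree with those of Zhao and Cai (2026). All proofs are in Appendix A.

### 3.1 The EDR Identity

Zhao and Cai define the *occupancy* of the state $(n,t)$ as
$$
\omega_{n,t}(x)=\Pr(N_t=n\mid X=x),\qquad 0\le n<t\le L+1.\tag{3}
$$
For $n<t\le L$, their *local rejection cost* and *acceptance weight* are
$$
c_{n,t}(x_{<t})=\frac{\sum_{v\in\mathcal V}[p_t(v\mid x_{<t})-q_{n,t}(v\mid x_{<t})]_+}{\sum_{v\in\mathcal V}p_t(v\mid x_{<t})},
\qquad
A_{n,t}(x_{\le t})=\min\Big\{1,\frac{q_{n,t}(x_t\mid x_{<t})}{p_t(x_t\mid x_{<t})}\Big\}.\tag{4}
$$
Both denominators are positive, since $p(x)>0$ and $x_t\in\mathcal V$. For $t>n+B$, our convention gives $c_{n,t}=1$ and $A_{n,t}=0$, as in their paper.

**Theorem 1** (Zhao and Cai). *For every drafter $q$, the output satisfies $X\sim p$, and the following hold.*

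*(a) The EDR objective is exact:*
$$
\mathcal L_{\mathrm{EDR}}(q):=1+\mathbb E_{X\sim p}\Big[\sum_{t=1}^{L}\sum_{n=0}^{t-1}\omega_{n,t}(X)\,c_{n,t}(X_{<t})\Big]=\mathbb E_{X\sim p}[\tau^q(X)]=\mathbb E[\mathcal T^q].\tag{5}
$$

*(b) The occupancy $\omega_{n,t}(x)$ is a function of $x_{<t}$ alone. It is determined by $\omega_{0,1}=1$ and, for $1\le t\le L$,*
$$
\omega_{n,t+1}=\omega_{n,t}A_{n,t}\quad(n<t),\qquad
\omega_{t,t+1}=\sum_{n=0}^{t-1}\omega_{n,t}(1-A_{n,t}).\tag{6}
$$

Part (a) is the original identity. Part (b) justifies writing $\omega_{n,t}(X_{<t})$, as the original statement does, and makes the objective computable. Together they prove the theorem whether the weights are defined by (3) or by (6).

The proof, given in Appendix A.1, also shows the following.

- *The two parts are independent.* Neither is used to prove the other.
- *Bounded length is unnecessary.* It suffices that $L<\infty$ almost surely under $p$, with (5) read in $[1,\infty]$.
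- *The block size may be adaptive.* Suppose the drafter decides, as a function of $(n,x_{<t})$, to end its block before position $t$. Setting $q_{n,t}(\cdot\mid x_{<t})\equiv0$ in that case leaves the proof unchanged.

### 3.2 The Gradient of EDR

Fix an output $x$ and put $\widehat{\mathcal L}(q;x)=1+\sum_{t\le L}\sum_{n<t}\omega_{n,t}c_{n,t}$. Define values by $V_{n,L+1}=0$ and
$$
V_{n,t}=c_{n,t}+A_{n,t}V_{n,t+1}+(1-A_{n,t})V_{t,t+1},\qquad n<t\le L.\tag{7}
$$

**Theorem 2** (Zhao and Cai). *Let $q=q_\theta$. At any $\theta$ where the quantities in (4) are differentiable,*
$$
\nabla_\theta\widehat{\mathcal L}(q_\theta;x)=\sum_{t=1}^{L}\sum_{n=0}^{t-1}\omega_{n,t}\Big[\nabla_\theta c_{n,t}+(V_{n,t+1}-V_{t,t+1})\nabla_\theta A_{n,t}\Big],\tag{8}
$$
*and $\mathbb E_{X\sim p}[\nabla_\theta\widehat{\mathcal L}(q_\theta;X)]=\nabla_\theta\mathcal L_{\mathrm{EDR}}(q_\theta)$.*

The differentiability condition is implicit in the original statement. Appendix A.2 gives the proof for completeness. It is the original telescoping argument in matrix form.

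### 3.3 A Two-Sequence Separation from Block-Local Training

A drafter is *first-order* if $q_{n,t}(\cdot\mid x_{<t})$ depends on $x_{<t}$ only through the committed prefix $x_{\le n}$ and the last token $x_{t-1}$.

**Theorem 3.** *For every $B\ge3$, there are a target $p$ with two possible outputs and a first-order drafter $q^\ast$ with the following property. If $\hat q$ maximizes the expected accepted length of each round among first-order drafters, then*
$$
\frac{\mathsf{MAL}(q^\ast)}{\mathsf{MAL}(\hat q)}\ge\frac65>1+\frac1{3B+9}.
$$

The rightmost quantity is the bound of Zhao and Cai. They concatenate more than $(3B+9)(3B+11)$ independent copies of a random word and count rounds by a renewal argument. Appendix A.3 uses their word and their two competing guesses, and observes that one copy suffices. Their longer argument also shows that a gap persists for arbitrarily long outputs. That fact is not part of their theorem's statement, and we do not reprove it.

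## 4 Related Work

### 4.1 Literature Review

**Counting rounds.** The EDR objective, the quantities (3)–(4), and the recursion (6) are due to Zhao and Cai (2026). Theirs is the only earlier proof of Theorem 1 that we know. Yin et al. (2024, Theorem 1) treat AR drafters by writing the number of rejections as a sum of indicators whose conditional means are total variation distances. Our first averaging step is the same standard device, with the random round start kept in the conditioning.

**Single-round objectives.** Tian (2026) uses the weights $\min\{1,q/p\}$ along target samples, together with averaging over the last token, to obtain the exact expected accepted length of one round. Zhang et al. (2026) optimize that length on the drafter's own samples, holding the distribution of round starts fixed when differentiating. These formulas concern a single round, whereas (5) concerns the whole run.

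**Couplings and sensitivity.** The one-step law (9) below is the correctness calculation of Leviathan et al. (2023) and Chen et al. (2023). It describes a maximal coupling (Lindvall, 1992), a connection discussed by Sun et al. (2023) and De Bortoli et al. (2025). Our proof of Theorem 1(b) applies, along the whole run, the familiar idea of sampling such a coupling from its other marginal first. Differentiating a Markov chain through a matrix inverse is also classical (Schweitzer, 1968; Cao and Chen, 1997).

### 4.2 Comparison of Proofs

Both proofs of Theorem 1 start from the one-step law and average over the next token. Table 1 lists the other ingredients of the original proof (Zhao and Cai, 2026, Appendices B.1–B.3).

*Table 1: Ingredients of the two proofs of Theorem 1.*

| Ingredient | Original proof | Here, part (a) | Here, part (b) |
|---|---|---|---|
| Law of the remaining output given a history | Backward induction | Not used | Not used |
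| Transitions given the entire output | Bayes' rule and cancellation of the suffix | Not used | By construction |
| Occupancies depend only on the prefix | Second Bayes computation | Not used | By construction |
| Formula for $\tau^q(x)$ | Propositions 1 and 2, using (6) | Not used | Not used |

The saving comes from the order of the averages. If the output is conditioned on first, the weight $\omega_{n,t}(X)$ sits inside the average over $X_t$, and one must prove that it can be pulled out. If the output is conditioned on last, there is no weight present when $X_t$ is averaged.

## 5 Conclusion

The EDR identity follows from counting the tokens that open a new round, replacing each indicator by its conditional probability, and conditioning on the output at the end. The Markov structure is needed only to compute the weights, and a coupling supplies it.

Theorem 3 leaves a quantitative question open. The worst-case loss from block-local training does not vanish as $B$ grows, and it would be useful to know whether it stays bounded.

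## A Proofs

### A.1 Proof of Theorem 1

**The one-step law.** Earlier verdicts do not use later drafts, so we may draw each draft only when the verifier reaches it. Let $H_t=(X_{<t},J_{<t})$, which determines $N_t$ by (1). Fix a value of $H_t$ that has positive probability and contains no EOS. Abbreviate $p_t=p_t(\cdot\mid X_{<t})$ and $q_t=q_{N_t,t}(\cdot\mid X_{<t})$. For every token $v$,
$$
\Pr(X_t=v,\,J_t=0\mid H_t)=\min\{p_t(v),q_t(v)\},\qquad
\Pr(X_t=v,\,J_t=1\mid H_t)=[p_t(v)-q_t(v)]_+.\tag{9}
$$
At a draft position, the first expression is the probability of proposing $v$ and accepting it. Rejection therefore has probability $\sum_u[p_t(u)-q_t(u)]_+$, summed over all tokens. This is the normalizing constant of the correction law, which gives the second expression. At a bonus position, (9) holds because $q_t\equiv0$.

The two expressions add up to $p_t(v)$. Hence $X\sim p$, and so $\mathbb E_{X\sim p}[\tau^q(X)]=\mathbb E[\mathcal T^q]$.

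**Part (a).** Given such a history, the event $t\le L$ is the event $X_t\in\mathcal V$. Summing (9) over $v\in\mathcal V$ gives
$$
\Pr(J_t=1\mid H_t,\ t\le L)=\frac{\sum_{v\in\mathcal V}[p_t(v)-q_t(v)]_+}{\sum_{v\in\mathcal V}p_t(v)}=c_{N_t,t}(X_{<t})\tag{10}
$$
whenever the conditioning event has positive probability. Therefore, by (2),
$$
\mathbb E[\mathcal T^q]-1
=\sum_{t\ge1}\mathbb E\big[\mathbf 1_{\{t\le L\}}J_t\big]
=\mathbb E\Big[\sum_{t=1}^{L}c_{N_t,t}(X_{<t})\Big]
=\mathbb E\Big[\sum_{t=1}^{L}\sum_{n=0}^{t-1}\omega_{n,t}(X)\,c_{n,t}(X_{<t})\Big].
$$
The second equality applies (10) to each term. The third conditions on $X$, which fixes $L$ and every $c_{n,t}(X_{<t})$, and uses the definition (3). This proves (5).

**Part (b).** Generate a pair $(X,J)$ in a second way. Draw $X\sim p$ and, independently, i.i.d. uniform variables $U_1,U_2,\dots$ on $(0,1)$. For $t=1,\dots,L+1$, set
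$$
J_t=\mathbf 1\{U_t>A_{N_t,t}(X_{\le t})\},
$$
with $N_t$ given by (1). Then $H_t$ is a function of $(X_{<t},U_{<t})$. Given $H_t$, the token $X_t$ thus has law $p_t$, and $U_t$ is uniform and independent of it. Since $p_tA_{N_t,t}=\min\{p_t,q_t\}$, this pair also satisfies (9). By the chain rule, it has the same law as the decoder's pair, so we may use it to compute (3).

Here, conditioning on $X=x$ leaves the uniform variables i.i.d. As $N_t$ is a function of $(x_{<t},U_{<t})$, its conditional law depends only on $x_{<t}$. Moreover, $U_t$ is independent of $N_t$. From $N_t=n$, the next value is therefore $n$ with probability $A_{n,t}(x_{\le t})$, and $t$ otherwise. This is (6). ∎

### A.2 Proof of Theorem 2

Fix $x$, index vectors by the states $0\le n<t\le L+1$, and put $c_{n,L+1}=0$. Let $P$ be the matrix whose row $(n,t)$, for $t\le L$, has $A_{n,t}$ in column $(n,t+1)$ and $1-A_{n,t}$ in column $(t,t+1)$. All other entries are zero. Every nonzero entry increases $t$, so $P$ is nilpotent and $G=(I-P)^{-1}$ exists.

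Let $e$ be the indicator row vector of $(0,1)$. Equations (6) and (7) read $\omega=e+\omega P$ and $V=c+PV$. Hence $\omega=eG$, $V=Gc$, and $\widehat{\mathcal L}=1+eGc$. For any partial derivative $\partial$ in $\theta$, we have $\partial G=G(\partial P)G$, so
$$
\partial\widehat{\mathcal L}=\omega\big(\partial c+(\partial P)V\big).
$$
For $t\le L$, entry $(n,t)$ of $(\partial P)V$ is $(V_{n,t+1}-V_{t,t+1})\,\partial A_{n,t}$, which gives (8). Finally, $\mathcal L_{\mathrm{EDR}}(q_\theta)=\sum_xp(x)\widehat{\mathcal L}(q_\theta;x)$ is a finite sum whose coefficients do not depend on $\theta$. Differentiating term by term completes the proof. ∎

### A.3 Proof of Theorem 3

Let $\mathcal V=\{0,1,a\}$, and let the target output
$$
w_0=0\,a^{B-2}\,0\,a\;\mathrm{EOS}\ \text{ with probability }\tfrac23,\qquad
w_1=1\,a^{B-2}\,1\;\mathrm{EOS}\ \text{ with probability }\tfrac13.
$$
Counting EOS, these have $B+2$ and $B+1$ tokens.

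For $b\in\{0,1\}$, define a drafter $q^b$ as follows. In the first round it draws position 1 from $p_1$ and then proposes $a^{B-2}b$. In a later round, the committed first token identifies the output, and $q^b$ proposes the rest of it, padded with EOS. Both drafters are first-order, and their first $B-1$ drafts are always accepted.

**A block-local optimum needs at least two rounds.** Let $K$ be the number of drafts accepted in the first round. That round commits $K+1$ tokens, so it does not matter which count is called its accepted length.

Since $B\ge3$, both outputs have $a$ at position $B-1$. A first-order drafter therefore uses one distribution $r$ at position $B$ of the first round, whatever $X_1$ is. That draft is accepted only if it equals $X_1$. Hence
$$
\mathbb E[K]\le B-1+\Pr(K=B)\le B-1+\tfrac23r(0)+\tfrac13r(1).
$$
The drafter $q^0$ achieves $\mathbb E[K]=B-1+\frac23$, so $\hat q$ must have $r(0)=1$. On output $w_1$, the first round of $\hat q$ thus has $K<B$ and commits at most $B$ tokens. The output $w_0$ is too long for any single round. So $\mathcal T^{\hat q}\ge2$ almost surely.

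**The other guess does better.** Take $q^\ast=q^1$. On output $w_1$, all $B$ drafts are accepted and the bonus token is EOS, so one round suffices. On output $w_0$, the first round ends with a correction at position $B$, and the second commits $a$ and EOS. Thus $\mathbb E[\mathcal T^{q^\ast}]=\frac13\cdot1+\frac23\cdot2=\frac53$. Both drafters produce $X\sim p$, so
$$
\frac{\mathsf{MAL}(q^\ast)}{\mathsf{MAL}(\hat q)}=\frac{\mathbb E[\mathcal T^{\hat q}]}{\mathbb E[\mathcal T^{q^\ast}]}\ge\frac65>1+\frac1{18}\ge1+\frac1{3B+9}.
$$
∎
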